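\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}} \newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bbf}{\mathbf{f}} \newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}} \newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}} \newcommand{\bz}{\mathbf{z}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\spn}{\operatorname{span}}

\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
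\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{An Algorithm for Training Polynomial Networks of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study deep networks whose nodes compute linear functions and products. The Basis Learner of Livni, Shalev-Shwartz and Shamir fits any labels on $m$ distinct points with such a network, using up to $m+1$ nodes and as many layers. We derive an algorithm, the \emph{Doubling Learner}, which does so with $\Ocal(\kappa)$ nodes, $\Ocal(m)$ edges and $\Ocal(\log m)$ layers. Here $\kappa\leq\sqrt m$ is an explicit parameter of the affine geometry of the points. On every point set, and for almost all labels, no network of any depth improves on these numbers of nodes and edges by more than a constant factor. No general position assumption is needed. We also give a deterministic variant, and extend the optimal size bound to several outputs and to all smooth nonlinear activations.
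\end{abstract}

\section{Introduction}

Before a neural network can be trained, its size has to be chosen. A network which is too small cannot fit the data, and one which is too large is costly to store and to evaluate. The right size depends on the training set, and ideally the training algorithm would find it by itself.

For polynomial networks, whose nodes compute linear functions and products, Livni, Shalev-Shwartz and Shamir \cite{LSS13} gave an algorithm which grows the architecture along with the weights. Their main theorem \cite[Thm.~1]{LSS13} shows that on any $m$ distinct points in $\reals^d$, this \emph{Basis Learner} reaches zero training error in $\Ocal(dm^4)$ time. The resulting network has at most $m+1$ nodes and $m+1$ layers, and is evaluated with $\Ocal(m+d^2)$ operations.

Smaller networks are known to exist. Projecting the data onto a line and applying the evaluation scheme of Paterson and Stockmeyer \cite{PS73} gives $\Ocal(\sqrt m)$ nodes, which is optimal in the worst case. The same bound is known for ReLU networks \cite{YSJ19} and, on generic data, for non-polynomial analytic activations \cite{Mad24}. In high dimension, $\Ocal(m/d)$ threshold or ReLU neurons suffice for data in general position \cite{Baum88,BELM20}. For generic data this extends to analytic activations, including polynomials of high enough degree \cite{MT23}. However, these bounds do not determine the size required by a given training set. Sparse or discrete instances are usually far from general position, and for them the first bound can be too large by a factor of order $\sqrt m$, while the second can fail by a similar factor.

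In this note we give an algorithm whose network has the smallest possible size, up to a constant factor, on \emph{every} set of instances. That size turns out to be
\begin{equation}\label{eq:kappa}
\kappa~=~\max_{S}~\min\left\{\sqrt{|S|},~\frac{|S|}{r(S)}\right\},
\end{equation}
where $S$ ranges over the nonempty subsets of the instances, and $r(S)$ is one plus the dimension of the affine hull of $S$. Our guarantees are as follows:
\begin{itemize}
\item The training error never increases, and reaches zero with $\Ocal(\kappa)$ nodes. For almost all real labels, every network which fits them has $\Omega(\kappa)$ nodes, whatever its depth or architecture.
\item The same network has $\Ocal(m)$ edges and is evaluated with $\Ocal(m)$ operations, regardless of $d$. The number of edges is also optimal on every set of instances. The depth is less than $3\log_2\kappa+9$, which is optimal up to a constant in the worst case.
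\item The algorithm has no parameters to tune, and can be stopped early. At a size at which the Basis Learner spans the polynomials of degree $\Delta$, it spans those of degree $2\Delta$, up to a constant factor in the size.
\item It is randomized, and runs in time $\Ocal(m^{2.5})$, or $\Ocal(m^3\log m)$ without fast matrix multiplication. A deterministic variant attains $\Ocal(\kappa)$ nodes in polynomial time.
\end{itemize}
To the best of our knowledge, even the existence of polynomial networks of size $\Ocal(\kappa)$ was not known. A different kind of instance-specific bound, for two-class labels and in terms of the metric arrangement of the classes, appears in \cite{DFG23}.

The algorithm repeats one step: it replaces a space $U$ of functions by $\bu U+\bv U$, for two random members $\bu,\bv$ of $U$ itself. The dimension resulting from a single such step is known. It is given by Bernstein's theorem on Hadamard products of two linear spaces \cite{Ber22}, which Antolini, Dewar and Tanigawa \cite{ADT25} derive from the work of Lov\'asz and Yemini on Dilworth truncations \cite{Lov77,LY82}. We show that the step can be iterated without loss, so that the dimension keeps pace with the size of the network, except on a set of points which certifies a lower bound for all networks. Once this set is small, we fit it by the method of \cite{PS73}.

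\secref{sec:preliminaries} fixes notation. \secref{sec:algorithm} develops the algorithm and proves the main theorem. The matching lower bounds are in \secref{sec:lower}. In \secref{sec:other} we treat several outputs and other activation functions.

\section{Preliminaries}\label{sec:preliminaries}

The training set consists of distinct instances $\bx_1,\ldots,\bx_m\in\reals^d$ and a label vector $\by\in\reals^m$. As in \cite{LSS13}, we assume $m>d$, and the training error of a prediction vector $\bbf$ is a convex function $\ell(\bbf,\by)$. For simplicity, we assume that its minimum over a subspace is attained; otherwise, minima should be read as infima.

We identify a polynomial with the vector in $\reals^m$ of its values on the instances. Accordingly, products and powers of vectors are taken entrywise, and $\bu U=\{\bu\ba:\ba\in U\}$. For $S\subseteq[m]=\{1,\ldots,m\}$, we write $U|_S\subseteq\reals^S$ for the restriction of a subspace $U$ to the entries in $S$. We let $h(\Delta)$ be the dimension of the subspace of $\reals^m$ formed by the polynomials of degree at most $\Delta$. This is the number of nodes in the first $\Delta$ layers of the Basis Learner.

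Let $U_0$ be the subspace of affine functions, so that $r(S)=\dim U_0|_S$. The function $r$ is subadditive, and $r(S)\geq2$ whenever $|S|\geq2$. For nonempty $Z\subseteq[m]$, we define $\kappa(Z)$ by restricting the maximum in \eqref{eq:kappa} to subsets of $Z$. Thus $\kappa=\kappa([m])$ and $1\leq\kappa\leq\sqrt m$. Two examples may be helpful:
\begin{itemize}
\item If every $d+1$ instances are affinely independent, then $\kappa=\min\{\sqrt m,m/(d+1)\}$.
\item Let the instances be the incidence vectors of the edges of a graph, and let $\rho$ be the largest ratio of edges to vertices in a subgraph. A set $S$ of edges covering $n$ vertices has $n/2\leq r(S)\leq n$ and $|S|\leq n^2$. Hence $\rho\leq\kappa\leq2\rho$.
\end{itemize}

A \emph{polynomial network} is a directed acyclic graph fed by the $d$ input coordinates. It has two kinds of nodes, as in \cite{LSS13}. A \emph{linear node} computes an affine function of its inputs, and a \emph{product node} computes a weighted product of two inputs. One node is the output. The depth is the number of edges on a longest path. The number of arithmetic operations needed to evaluate the network is proportional to its number of nodes and edges.

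\section{The Doubling Learner: Algorithm and Analysis}\label{sec:algorithm}

We first derive the algorithm in a randomized form. We then analyze its size, running time and training error, and finally show how to remove the randomness.

\subsection{Generic Algorithm}

The Basis Learner gains one dimension of $\reals^m$ for each node it creates. To do better, we look for large subspaces of $\reals^m$ in which each individual member is cheap to compute, although computing a whole basis would be expensive. In round $t=0,1,\ldots$ we construct a subspace $F_t$, every member of which is computed by $\Ocal(2^t)$ nodes. Training over $F_t$ is then a convex problem.

\subsubsection{Doubling the Dimension Once}

Throughout, $U$ is a subspace containing a vector with no zero entry. The following notion describes what can prevent $U$ from growing under multiplication. It plays the same role in Kneser's theorem for products of codes \cite{MZ15}.

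\begin{definition}
A vector $\blambda\in\reals^S$ \emph{stabilizes} $U|_S$ if $\blambda\, U|_S\subseteq U|_S$. A nonempty set $S$ is \emph{$U$-connected} if only constant vectors stabilize $U|_S$.
\end{definition}

\begin{lemma}\label{lem:blocks}
Every nonempty $Z\subseteq[m]$ has a partition into \emph{blocks}, such that a vector stabilizes $U|_Z$ if and only if it is constant on each block. Every block $B$ is $U$-connected, and $U|_Z=\bigoplus_B U|_B$.
\end{lemma}
\begin{proof}
The stabilizing vectors form an algebra containing the constants. The indicator of a level set of $\blambda$ is a polynomial in $\blambda$, so this algebra is spanned by the indicators of the parts of a partition. Multiplying by these indicators gives the direct sum. Finally, a vector stabilizing $U|_B$, extended by zeros, stabilizes $U|_Z$, and so is constant on $B$.
\end{proof}

We call the union of the blocks of size at least $2$ the \emph{core} of $U|_Z$. An index $i\in Z$ lies outside the core exactly when the $i$-th unit vector belongs to $U|_Z$. This has two consequences. First, $U|_Z$ contains every vector which vanishes on the core. Second, every $U$-connected set of size at least $2$ is contained in the core of $U$, since a unit vector in $U|_S$ stabilizes $U|_S$.

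The next lemma is a constructive form of the two-space result mentioned in the introduction \cite{Lov77,Ber22,ADT25}. We give a direct proof.

\begin{lemma}\label{lem:step}
Let $U\subseteq\reals^S$ be spanned by a set $G$. Let $\bu,\bv\in U$, where $\bu$ has no zero entry, and suppose $S$ is $W$-connected for $W=\bu U+\bv U$. Then $\dim W\leq2\dim U-1$. If the inequality is strict, there is some $\bg\in G$, and a choice of one of $\bu,\bv$, such that adding $\epsilon\bg$ to the chosen vector increases $\dim W$ for all but finitely many $\epsilon$.
\end{lemma}
\begin{proof}
The linear map $(\ba,\bb)\mapsto\bu\bb-\bv\ba$ from $U\times U$ onto $W$ has $(\bu,\bv)$ in its kernel, which gives the inequality. If it is strict, the kernel contains a pair $(\ba,\bb)$ which is not a scalar multiple of $(\bu,\bv)$. Put $\blambda=\ba/\bu$. Then $(\ba,\bb)=(\blambda\bu,\blambda\bv)$, so $\blambda$ is not constant. By connectedness,
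\[
\ba U+\bb U~=~\blambda W~\not\subseteq~W.
\]
Hence there is some $\bg\in G$ with $\bb\bg\notin W$ or $\ba\bg\notin W$.

Suppose that $\bb\bg\notin W$, and let $W_\epsilon=(\bu+\epsilon\bg)U+\bv U$. For $\epsilon\neq0$, this space contains
\[
\epsilon^{-1}\big((\bu+\epsilon\bg)\bb-\bv\ba\big)~=~\bb\bg.
\]
Write a basis of $W$ as $\{\bu\bp_i+\bv\bp'_i\}_i$, with $\bp_i,\bp_i'\in U$. The vectors $(\bu+\epsilon\bg)\bp_i+\bv\bp'_i$ also lie in $W_\epsilon$. Together with $\bb\bg$, they are linearly independent at $\epsilon=0$, and therefore at all but finitely many $\epsilon$. If instead $\ba\bg\notin W$, we perturb $\bv$, and use $\bu\bb-(\bv+\epsilon\bg)\ba=-\epsilon\ba\bg$ in the same way.
\end{proof}

\subsubsection{Constructing the Spaces $U_1,U_2,\ldots$}

We maintain a subspace $U_t$, a basis $E_t$ of it, and a vector $\be_t\in E_t$ with no zero entry. Initially $\be_0=\mathbf 1$, and $E_0$ is chosen greedily from $\mathbf 1$ and the $d$ coordinate functions, in this order.

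Let $C_t$ be the core of $U_t$. We will only continue when $C_t$ is nonempty. In that case, we choose a subset $G_t\subseteq E_t$ which contains $\be_t$ and restricts to a basis of $U_t|_{C_t}$. We draw two linear combinations $\bu_t,\bv_t$ of $G_t$ with independent standard Gaussian coefficients, and set
\begin{equation}\label{eq:double}
U_{t+1}=\bu_tU_t+\bv_tU_t,\qquad \be_{t+1}=\bu_t\be_t.
\end{equation}
The basis $E_{t+1}$ is chosen from $\bu_tE_t\cup\bv_tE_t$ so as to contain $\be_{t+1}$. Thus every member of $E_t$ has the form
\begin{equation}\label{eq:feature}
\bg\,\bc_0\bc_1\cdots\bc_{t-1},\qquad \bg\in E_0,\quad \bc_j\in\{\bu_j,\bv_j\}.
\end{equation}
We draw from $G_t$ rather than from all of $E_t$ in order to keep the number of edges linear in $m$.

\begin{lemma}\label{lem:growth}
With probability $1$, for every space $U_t$ constructed, $\be_t$ has no zero entry, and every $U_t$-connected set $S$ is $U_s$-connected for all $s\leq t$ and satisfies
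\begin{equation}\label{eq:growth}
\dim U_t|_S~=~2^t\big(r(S)-1\big)+1.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being the definition of $r$. Fix all draws preceding $\bu_t,\bv_t$. Since $\be_t\in G_t$, almost surely $\bu_t$ and $\be_{t+1}$ have no zero entry. For each $S$, the number $\dim U_{t+1}|_S$ is the rank of a matrix which depends linearly on the Gaussian coefficients. Almost surely it takes its largest possible value, simultaneously for all of the finitely many sets $S$.

Let $S$ be $U_{t+1}$-connected. By \eqref{eq:double}, any vector stabilizing $U_t|_S$ also stabilizes $U_{t+1}|_S$, so $S$ is $U_t$-connected. If $|S|=1$, then $\dim U_{t+1}|_S=1$, as required. Otherwise $S\subseteq C_t$, so the restrictions of $G_t$ span $U_t|_S$. Since no change of the coefficients increases $\dim U_{t+1}|_S$, \lemref{lem:step} gives
\[
\dim U_{t+1}|_S~=~2\dim U_t|_S-1~=~2^{t+1}\big(r(S)-1\big)+1.\qedhere
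\]
\end{proof}

\subsubsection{Fitting the Core}

Doubling alone is slow on subsets of low dimension: for $m$ collinear points it needs $2^t\geq m-1$. For such subsets we add a second subspace. Let $\bz$ be a Gaussian combination of $E_0$. Affine functions separate the instances, so almost surely the entries of $\bz$ are distinct. Define
\[
P_t=\spn\{\bz^i~:~0\leq i<4^t\}.
\]
The following lemma says that either $U_t+P_t$ fits everything, or the core witnesses that $\kappa$ is large.

\begin{lemma}\label{lem:core}
Let $Z\subseteq[m]$ be nonempty, and let $C$ be the core of $U_t|_Z$. Suppose the entries of $\bz$ are distinct, and \eqref{eq:growth} holds for every block of $U_t|_Z$.
\begin{enumerate}
\item If $|C|\leq4^t$, then $(U_t+P_t)|_Z=\reals^Z$.
\item If $C\neq\emptyset$, then $|C|>2^{t-1}r(C)$. In particular, if $|C|>4^t$, then $\kappa(Z)>2^{t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
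Let $\bbf\in\reals^Z$. If $|C|\leq4^t$, univariate interpolation gives some $\bp\in P_t$ which agrees with $\bbf$ on $C$. The difference $\bbf-\bp|_Z$ vanishes on the core, so it lies in $U_t|_Z$.

For the second part, sum over the blocks $B\subseteq C$. Each has $r(B)\geq2$, so
\[
|C|~\geq~\sum_B\dim U_t|_B~=~\sum_B\Big(2^t\big(r(B)-1\big)+1\Big)~>~2^{t-1}\sum_Br(B)~\geq~2^{t-1}r(C).
\]
The last assertion follows by taking $S=C$ in \eqref{eq:kappa}.
\end{proof}

\subsubsection{Adding the Low-Degree Polynomials}

Our third subspace is not needed for reaching zero error. Its purpose is to retain the guarantee of \cite{LSS13} that small networks already contain the polynomials of low degree.

Order the monomials by degree, breaking ties lexicographically. Call a monomial \emph{standard} if, on the instances, it is not a linear combination of earlier monomials. The standard monomials of degree at most $\Delta$ are a basis for the polynomials of degree at most $\Delta$, and for $\Delta=1$ this basis is $E_0$. Since multiplication by a variable preserves the order, every divisor of a standard monomial is standard. Let $M_t$ consist of the first $\min\{2^t,m\}$ standard monomials, and define
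\[
Q_t=\spn\{\bg\bg'~:~\bg,\bg'\in M_t\}.
\]

\paragraph{Constructing the Network}
In round $t$, we minimize the training error over
\[
F_t~=~U_0+\cdots+U_t+P_t+Q_t.
\]
We use a basis of $F_t$ selected from the generators above, namely the members of $E_0,\ldots,E_t$, the powers $\bz^i$ and the products $\bg\bg'$. The minimizer is turned into a network by the next lemma, in the way detailed in the proof of \thmref{thm:main}. The algorithm is summarized in Figure \ref{alg:main}.

\begin{lemma}\label{lem:tree}
Suppose a network computes the members of a set $H$ at depth at most $D$, and computes $\ba_j,\bb_j$ at depth at most $D+2j+1$ for $0\leq j<s$. Then any linear combination of $n$ vectors of the form $\bg\,\bc_0\cdots\bc_{s-1}$, with $\bg\in H$ and $\bc_j\in\{\ba_j,\bb_j\}$, can be computed at depth at most $D+2s+1$. This requires adding fewer than $2^{s+1}$ product nodes, fewer than $2^{s+1}$ linear nodes, and $n+\Ocal(2^s)$ edges.
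\end{lemma}
\begin{proof}
For $s=0$ we use one linear node. For $s>0$, grouping the terms by their last factor writes the combination as $\ba_{s-1}\bbf+\bb_{s-1}\bbf'$, and we recurse on $\bbf$ and $\bbf'$. The result is a binary tree. Its $2^s$ leaves are linear nodes with at most $n$ incoming edges in total. Each of its $2^s-1$ inner vertices consists of two product nodes and their sum.
\end{proof}

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{tabbing}
\quad\=\quad\quad\=\kill
\>Compute $E_0$, set $\be_0:=\mathbf 1$, and draw $\bz$\\
\>\textbf{For} $t=0,1,2,\ldots$\\
\>\>Compute $M_t$ and a basis of $F_t=U_0+\cdots+U_t+P_t+Q_t$\\
\>\>\textbf{Create network $t$}, computing a minimizer of $\ell(\bbf,\by)$ over $\bbf\in F_t$\\
\>\>// One may stop here if the validation error is satisfactory\\
\>\>$C_t:=\{i:\text{the $i$-th unit vector is not in }U_t\}$\\
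\>\>\textbf{If} $|C_t|\leq4^t$, \textbf{break}\\
\>\>Choose $G_t\subseteq E_t$, containing $\be_t$, which restricts to a basis of $U_t|_{C_t}$\\
\>\>Draw Gaussian combinations $\bu_t,\bv_t$ of $G_t$, and set $\be_{t+1}:=\bu_t\be_t$\\
\>\>Choose a basis $E_{t+1}\subseteq\bu_tE_t\cup\bv_tE_t$ of $U_{t+1}$, containing $\be_{t+1}$
\end{tabbing}
\end{minipage}}
\end{center}
\caption{The Doubling Learner. The labels are used only in the convex minimization.}
\label{alg:main}
\end{figure}

\begin{remark}[Intermediate Linear Nodes]
The Basis Learner places linear nodes only in its first and last layers, whereas we also place them in between. Some change of this kind is unavoidable. On collinear instances, a network of the former type with $N$ nodes has at most $3N$ effective parameters, so it needs $N\geq m/3$ in order to fit arbitrary labels.
\end{remark}

\begin{remark}[Connection to Segre's Bound]
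By \lemref{lem:growth}, $U_t=\reals^m$ as soon as $|S|\leq2^t(r(S)-1)+1$ for all nonempty $S$. The members of $U_t$ have degree at most $2^t$. That this degree suffices for interpolation is a case of Segre's regularity bound, proved by Nagel and Trok \cite{NT16}. Our construction shows that the interpolant can moreover be computed with $\Ocal(2^t)$ products.
\end{remark}

\subsection{Analysis}

We can now state the main result. Running time is counted in exact arithmetic operations, with a Gaussian draw counted as one operation.

\begin{theorem}\label{thm:main}
Let $\bx_1,\ldots,\bx_m$ be any distinct points in $\reals^d$. Run the algorithm in Figure \ref{alg:main} without early stopping, and let $T$ be its last round. With probability $1$, the following hold for all labels and all $t\leq T$:
\begin{enumerate}
\item\label{i:rounds} $2^T<4\kappa$ and $4^T<4m$.
\item\label{i:time} The algorithm uses $\Ocal(m^2)$ memory and $\Ocal(m^{2.5})$ time, in addition to solving one convex problem per round. With ordinary Gaussian elimination, the time is $\Ocal(m^3\log m)$.
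\item\label{i:size} Network $t$ has $\Ocal(2^t)$ nodes, of which at most $14\cdot2^t$ are product nodes. It has $\Ocal(\dim F_t)$ edges and depth at most $3t+3$. In particular, the final network has $\Ocal(\kappa)$ nodes, fewer than $56\kappa$ product nodes and depth less than $3\log_2\kappa+9$, and is evaluated with $\Ocal(m)$ operations.
\item\label{i:degree} If $h(\Delta)\leq2^t$, then $F_t$ contains the values of all polynomials of degree at most $2\Delta$.
\item\label{i:subsets} If $\kappa(Z)\leq2^{t-1}$, then $F_t|_Z=\reals^Z$.
\item\label{i:error} The training error is nonincreasing in $t$, and $F_T=\reals^m$. Thus the final training error is $0$ whenever some prediction vector has zero loss.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event that the conclusion of \lemref{lem:growth} holds and $\bz$ has distinct entries. Then \lemref{lem:core} applies to every $Z$ and every $t\leq T$.

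\emph{Item \ref{i:rounds}.} The algorithm stops at the latest when $4^t\geq m$. If $T=0$, both bounds are clear. Otherwise $m\geq|C_{T-1}|>4^{T-1}$, and \lemref{lem:core} gives $\kappa>2^{T-2}$.

\emph{Item \ref{i:time}.} For a matrix with $\Ocal(m)$ rows and columns, the greedy column basis and the reduced echelon form can be computed in $\Ocal(m^2)$ memory and $\Ocal(m^\omega)$ time, where $\omega>2$ is the exponent of the matrix multiplication method used \cite{JPS13}. Each round needs a constant number of these computations. Indeed, $C_t$ can be read off the reduced echelon basis of $U_t$, and $G_t$ and $E_{t+1}$ are selected from at most $2m$ vectors. The basis of $F_t$ is selected from the previous basis, $E_t$, and the at most $2\cdot4^t<8m$ generators of $P_t$ and $Q_t$. Over all rounds this takes $\Ocal(m^\omega\log m)$ time, and we may take $\omega=2.38$ or $\omega=3$.

To find $M_t$ we use the Buchberger--M\"oller procedure \cite{MB82}, stopped early. If $|E_0|\geq2^t$, then $M_t\subseteq E_0$. Otherwise, each further standard monomial is the product of an earlier one with a member of $E_0$, and we test these products in increasing order. There are at most $4^t$ candidates, and reducing one against the vectors already found takes $\Ocal(m2^t)$ time. The total over all rounds is $\Ocal(m8^T)=\Ocal(m^{2.5})$.

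\emph{Item \ref{i:size}.} Expand the minimizer in the selected basis of $F_t$. This splits it into components in $U_0,\ldots,U_t,P_t,Q_t$, with at most $\dim F_t$ terms altogether. We compute the components separately, and add them in the output node.

By \eqref{eq:feature}, we can apply \lemref{lem:tree} with $H=E_0$, $D=0$ and $(\ba_j,\bb_j)=(\bu_j,\bv_j)$. Doing so for $s=0,\ldots,t-1$ in turn computes $\bu_s$ and $\bv_s$ at depth at most $2s+1$, with fewer than $4\cdot2^t$ product nodes in total. The components in $U_0,\ldots,U_t$ are computed in the same way, with fewer than $4\cdot2^t$ further product nodes.

For the component in $P_t$ we follow \cite{PS73}. We compute the powers $\bz^i$ for $i<2^t$, and $\bz^{2^{t+j}}$ for $0\leq j<t$, by multiplying two powers with nearly equal exponents. This takes at most $2^t+t\leq2\cdot2^t$ product nodes, and places $\bz^i$ at depth at most $1+\lceil\log_2i\rceil$ for $i\geq1$. We then apply \lemref{lem:tree} with
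\[
H=\{\bz^i:i<2^t\},\qquad D=t+1,\qquad s=t,\qquad(\ba_j,\bb_j)=\big(\mathbf 1,\bz^{2^{t+j}}\big).
\]
This adds fewer than $2\cdot2^t$ product nodes, and ends at depth at most $3t+2$.

The set $M_t$ is closed under taking divisors. Hence its members have degree less than $2^t$, and each member of degree at least $2$ is a product of two members with nearly equal degrees. So $M_t$ is computed at depth at most $t$ with at most $2^t$ product nodes. The component in $Q_t$ has the form $\sum_{\bg\in M_t}\bg\cdot\big(\sum_{\bg'\in M_t}w_{\bg,\bg'}\bg'\big)$, and needs at most $2^t$ more.

Altogether we have at most $14\cdot2^t$ product nodes, $\Ocal(2^t)$ linear nodes, and depth at most $3t+3$. Counting the terms of the minimizer, of $\bz$, and of the vectors $\bu_s,\bv_s$, the number of edges is at most
\begin{equation}\label{eq:edges}
\dim F_t+|E_0|+2\sum_{s<t}|G_s|+\Ocal(2^t).
\end{equation}
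To bound the sum, fix $1\leq s<t$, let $B$ range over the blocks of $U_s$, and put $n_B=\dim U_s|_B$. By \lemref{lem:growth}, we have $\dim U_{s-1}|_B=(n_B+1)/2$, and $n_B\geq3$ when $|B|\geq2$. Since $U_{s-1}\subseteq\bigoplus_BU_{s-1}|_B$,
\[
\dim U_s-\dim U_{s-1}~\geq~\sum_B\frac{n_B-1}{2}~\geq~\frac13\sum_{B\subseteq C_s}n_B~=~\frac{|G_s|}{3}.
\]
Together with $|G_0|\leq\dim U_0$, this telescopes to $\sum_{s<t}|G_s|\leq3\dim F_t$. Finally, $\dim F_t\geq\dim P_t=\min\{4^t,m\}\geq2^{t-1}$ by item \ref{i:rounds}. Therefore \eqref{eq:edges} is $\Ocal(\dim F_t)$.

\emph{Item \ref{i:degree}.} If $h(\Delta)\leq2^t$, then $M_t$ contains all standard monomials of degree at most $\Delta$, so its span contains all polynomials of that degree. Every monomial of degree at most $2\Delta$ is a product of two such polynomials, and so lies in $Q_t$.

\emph{Item \ref{i:subsets}.} By the second part of \lemref{lem:core}, the core of $U_t|_Z$ has size at most $4^t$. The first part gives the claim.

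\emph{Item \ref{i:error}.} The spaces $F_t$ are nested, so the minimum of the loss cannot increase. In the last round $|C_T|\leq4^T$, so $U_T+P_T=\reals^m$ by \lemref{lem:core}.
\end{proof}

\subsection{Making the Algorithm Deterministic}

The Basis Learner uses no randomness, and for the bounds on nodes and depth we do not need it either. The difficulty is that \lemref{lem:growth} maximizes exponentially many ranks, and we learn which of them matter only in later rounds. We therefore improve the multipliers of all rounds together, by a local search in the spirit of Geelen's rank maximization algorithm \cite{Gee99}. For a single step, the generic rank was already known to be computable deterministically \cite{RW19,ADT25}; here we need the multipliers themselves.

\begin{theorem}\label{thm:det}
There is a deterministic algorithm which, given distinct $\bx_1,\ldots,\bx_m\in\reals^d$ and $\by\in\reals^m$, constructs a polynomial network fitting $\by$ exactly, with $\Ocal(\kappa)$ nodes, $\Ocal(m+\kappa d)$ edges and depth less than $3\log_2\kappa+9$. It performs a number of arithmetic operations polynomial in $m$, and on rational inputs its bit complexity is polynomial.
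\end{theorem}

Since $\kappa d\leq m+d^2$, the cost of evaluation remains within the bound of \cite{LSS13}.

\begin{proof}
Let $\bz$ be the linear function with coefficients $(a,a^2,\ldots,a^d)$. Each pair of instances receives equal values for at most $d$ choices of $a$, so some integer $1\leq a\leq dm^2$ makes the entries of $\bz$ distinct.

For $t=0,1,\ldots$ in turn, we will find multipliers $\bu_s,\bv_s$ ($s<t$) such that no $\bu_s$ has a zero entry and \eqref{eq:growth} holds for every block of $U_t$. We stop at the first $t$ for which the core has size at most $4^t$. By \lemref{lem:core} with $Z=[m]$, we then have $U_t+P_t=\reals^m$, $2^t<4\kappa$ and $4^t<4m$, just as before.

Fix $t$. We let $\bu_s,\bv_s$ be combinations of all $2^s|E_0|$ formal products in \eqref{eq:feature} with $s$ multipliers, and collect their coefficients, for all $s<t$, in a vector $\btheta$. It has $\Ocal(2^td)$ coordinates, so the construction in \thmref{thm:main} yields the stated network size. By induction on $s$, the entries of all these products and multipliers are polynomials in $\btheta$ of degree at most $2^t$. We start with the $0/1$ vector $\btheta$ giving $\bu_s=\mathbf 1$ and $\bv_s=\mathbf 0$ for all $s$. We measure progress by the lexicographically ordered triple
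\[
\Phi(\btheta)=\Big(\dim U_t,~~-\#\{\text{blocks of }U_t\},~~\sum_{B}\sum_{j\leq t}\dim U_j|_B\Big),
\]
where $B$ ranges over the blocks of $U_t$.

Suppose \eqref{eq:growth} fails for a block $B$. Then $\dim U_{s+1}|_B\neq2\dim U_s|_B-1$ for some $s<t$. As in \lemref{lem:growth}, $B$ is $U_{s+1}$-connected. So by \lemref{lem:step}, there is a coordinate of $\btheta$ such that adding $\epsilon$ to it increases $\dim U_{s+1}|_B$, for all but finitely many $\epsilon$.

To control the blocks during this change, let $n=\dim U_t$. Fix $n$ products forming a basis of $U_t$, and $n$ rows on which they are independent. Let $R$ be the $m\times n$ matrix with the same column span which is the identity on these rows. Its entries are quotients of minors. Looking at the identity rows, we see that $\blambda$ stabilizes the span of $R$ if and only if it is constant on the support of each column. Thus the blocks are the connected components of the hypergraph formed by these supports. We now require of $\epsilon$ that:
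\begin{itemize}
\item no entry of any $\bu_j$ becomes zero;
\item $\dim U_{s+1}|_B$ increases, and $\dim U_j|_{B'}$ does not decrease for any $j\leq t$ and any current block $B'$;
\item $R$, formed from the same products and rows, remains defined, and its nonzero entries remain nonzero.
\end{itemize}
These conditions hold outside the roots of $\Ocal(m^2)$ nonzero polynomials in $\epsilon$, each of degree at most $m2^t$. Hence they hold for some positive integer $\epsilon=\Ocal(m^4)$. For this $\epsilon$, the dimension of $U_t$ is at least $n$. If it equals $n$, then $R$ still spans $U_t$ and its supports have only grown, so blocks can only merge. If the blocks are unchanged too, the third entry of $\Phi$ increases. In every case $\Phi$ increases.

We can therefore try all coordinates and all integers $\epsilon$ in this range, and accept any change which increases $\Phi$ and leaves every $\bu_j$ without zero entries. Since $\Phi$ takes at most $m^3(t+1)$ values, after polynomially many steps \eqref{eq:growth} holds for all blocks.

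Throughout, $\btheta$ consists of integers of polynomial magnitude. On rational data, rescale the instances to be integral. Passing from $s$ to $s+1$ then at most doubles the bit length of the products, up to an additive $\Ocal(\log m)$. Since $2^t<2\sqrt m$, all matrices involved have entries of polynomial length, and exact linear algebra on them takes polynomial time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the size in \thmref{thm:main} cannot be improved on any set of instances. The argument is the classical parameter count, as in \cite{PS73}, applied to the subset attaining $\kappa$.

\begin{theorem}\label{thm:lower}
Let $\bx_1,\ldots,\bx_m$ be any distinct points in $\reals^d$. For all $\by$ outside a closed set of Lebesgue measure zero, every polynomial network which fits $\by$ exactly has:
\begin{enumerate}
\item\label{l:nodes} at least $(\kappa-1)/3$ product nodes;
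\item\label{l:edges} at least $(m-1)/2$ edges;
\item\label{l:depth} depth at least $\log_2\kappa$, in the special case $\bx_i=(i,i^2,\ldots,i^d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $p<n$, the coordinates of a polynomial map $\reals^p\to\reals^n$ are algebraically dependent. Its image therefore lies in the zero set of a nonzero polynomial, which is closed and has measure zero.

\emph{Item \ref{l:nodes}.} Let $S$ attain the maximum in \eqref{eq:kappa}, and put $r=r(S)$. Consider a network with $k$ product nodes, listed in topological order. On $S$, each factor of the $j$-th product is a linear combination of $r$ fixed affine functions and the $j-1$ earlier products. The output is such a combination using all $k$ products. Hence the outputs on $S$ of all networks with at most $k$ product nodes lie in the image of one polynomial map, with
\[
\sum_{j=1}^k2(r+j-1)+(r+k)~=~k^2+(2k+1)r
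\]
parameters. Since $|S|\geq\kappa^2$ and $|S|\geq\kappa r$, for $k<(\kappa-1)/3$ we have
\[
\frac{k^2+(2k+1)r}{|S|}~\leq~\frac{k^2}{\kappa^2}+\frac{2k+1}{\kappa}~\leq~\frac{3k+1}{\kappa}~<~1.
\]

\emph{Item \ref{l:edges}.} After deleting nodes with no path to the output, a network with $e$ edges has at most $e+1$ nodes, and so at most $2e+1$ parameters. There are finitely many such graphs with $2e+1<m$.

\emph{Item \ref{l:depth}.} On these instances, the output of a network of depth $L$ is a polynomial in $i$ of degree at most $d2^L$. Unless $\by$ lies in the proper subspace of polynomials in $i$ of degree less than $m-1$, this forces $2^L\geq(m-1)/d\geq m/(d+1)$. The last quantity is at least $\kappa$, because every $d+1$ of the instances are affinely independent.
\end{proof}

Since the exceptional set is closed, the same bounds apply if we only ask for arbitrarily small squared loss.

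\begin{remark}[Optimality Under Early Stopping]
Suppose that networks with $k$ product nodes can fit a set of label vectors of positive measure on some $Z\subseteq[m]$. The proof of item \ref{l:nodes} shows that $\kappa(Z)\leq3k+1$. By item \ref{i:subsets} of \thmref{thm:main}, $F_t$ then attains \emph{all} label vectors on $Z$ once $2^t\geq6k+2$, or once the algorithm terminates. So a single linear space of networks of size $\Ocal(k+1)$ does this for every such $Z$ at once.
\end{remark}

\section{Relation to Other Networks}\label{sec:other}

The parameter $\kappa$ also governs conventional networks. In a \emph{$\phi$-network} with $q$ outputs, each hidden node applies an activation $\phi:\reals\to\reals$ to an affine function of the input and of earlier nodes, and the $q$ output nodes are affine. We call a network \emph{layered} if all its edges join consecutive layers. For $1\leq q\leq m$, let
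\[
\kappa_q=\max_S~\min\left\{\sqrt{q|S|},~\frac{q|S|}{r(S)}\right\},
\]
so that $\kappa_1=\kappa$ and $q\leq\kappa_q\leq\sqrt{qm}$. Madden \cite{Mad24} shows that $\Ocal(\sqrt{qm})$ nodes, in three layers, suffice for generic instances and non-polynomial analytic $\phi$. Allowing logarithmic depth, we obtain the exact order for all instances. The activations covered include the sigmoid, tanh, GELU and all nonlinear polynomials.

\begin{theorem}\label{thm:other}
Let $\phi$ be locally Lipschitz, and twice continuously differentiable near a point $c$ with $\phi''(c)\neq0$. Let $\bx_1,\ldots,\bx_m$ be distinct and $1\leq q\leq m$. The following hold both for polynomial networks and for $\phi$-networks with $q$ output nodes, with absolute constants:
\begin{enumerate}
\item Every label matrix $Y\in\reals^{m\times q}$ is fitted exactly by a network with $\Ocal(\kappa_q)$ nodes, $\Ocal(qm)$ edges and depth $\Ocal(\log m)$. For $q=1$, the network can be taken to be layered.
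\item For almost every $Y$, any network which fits it has at least $\kappa_q/4$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the upper bound for polynomial networks. Let $q'\in[q,2q)$ be a power of two. Construct the spaces $U_t$ as before, stop at the first $t$ with $|C_t|\leq q'4^t$, and let $P$ be spanned by the powers $\bz^i$ with $i<q'4^t$. The proof of the first part of \lemref{lem:core} gives $U_t+P=\reals^m$. If $t\geq1$, then $|C_{t-1}|>q4^{t-1}$, and $|C_{t-1}|>2^{t-2}r(C_{t-1})$ by the second part. Hence $q2^t<4\kappa_q$, and this also holds for $t=0$.

Fix a basis of $\reals^m$ from $E_t$ and these powers, and expand each column of $Y$ in it. The outputs share the multipliers $\bu_s,\bv_s$, the powers $\bz^i$ for $i<q'2^t$, and the powers $\bz^{q'2^{t+j}}$ for $j<t$. Each output then needs two trees from \lemref{lem:tree}, with $s=t$ and at most $m$ terms between them. This gives $\Ocal(q2^t)$ nodes, $\Ocal(qm)$ edges and depth $\Ocal(\log m)$.

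For $q=1$, we make the network layered as follows. The trees for $U_t$ and for the multipliers are already layered, since $\bu_j,\bv_j$ are produced in layer $2j+1$ and used only in layer $2j+2$. For the powers, we compute all of $\bz^0,\ldots,\bz^{2^j}$ in layer $j+1$, for each $j\leq t$, which takes $\Ocal(2^t)$ nodes. Another $\Ocal(t+1)$ identity nodes carry the constant $\mathbf 1$, the large powers and the component in $U_t$ to the layers where they are used.

To pass to $\phi$-networks, we use the four-neuron multiplication gadget of \cite{LTR17}. Let $\psi_\epsilon(a)=\phi(c+\epsilon a)+\phi(c-\epsilon a)$. By Taylor's theorem,
\[
\frac{\psi_\epsilon(a+b)-\psi_\epsilon(a-b)}{4\epsilon^2\phi''(c)}~\longrightarrow~ab\qquad(\epsilon\to0),
\]
uniformly on bounded sets. Regard each hidden linear node as a product with $1$. Replace every hidden node by these four neurons, and absorb the linear combination of the four into the nodes which follow. This multiplies the numbers of nodes and edges by constants, and keeps a layered network layered.

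It remains to make the fit exact. For a target $Y'$, let $N_\epsilon(Y')$ be the matrix of outputs of the resulting $\phi$-network. Only the leaf weights depend on $Y'$, and they do so linearly. Thus $N_\epsilon$ is continuous, and by induction over the nodes, $N_\epsilon(Y')\to Y'$ uniformly on the closed unit ball around $Y$. For small $\epsilon$, the map $Y'\mapsto Y+Y'-N_\epsilon(Y')$ sends this ball into itself. By Brouwer's theorem it has a fixed point, at which $N_\epsilon(Y')=Y$.

For the lower bound, let $S$ attain $\kappa_q$, and consider a network of either kind with $N$ nodes. As in \thmref{thm:lower}, its outputs on $S$ are specified by at most $2N$ linear combinations, of at most $r(S)+N$ terms each. More precisely, a polynomial network with $k\leq N$ product nodes and $q\leq N$ outputs needs at most
\[
k^2+2k\,r(S)+q\big(k+r(S)\big)~\leq~2N^2+3N\,r(S)
\]
parameters, and a $\phi$-network needs at most $N(N+r(S))$. If $N<\kappa_q/4$, both counts are at most $(\frac18+\frac34)\,q|S|<q|S|$. The outputs are locally Lipschitz functions of the parameters, so they form a set of measure zero in $\reals^{S\times q}$.
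\end{proof}

We close with the limits of these results. We have not optimized the constants, we assume exact arithmetic, and we make no claim about numerical stability or test error. The lower bounds concern real labels, and fewer nodes may suffice to match signs. Finally, while the numbers of nodes and edges are optimal on every set of instances, the depth is only shown to be optimal in the worst case, and on some data the Basis Learner is shallower. It would be interesting to know whether $\Ocal(\kappa)$ nodes can always be combined with depth $\Ocal(1+\log\Delta)$, where $\Delta$ is the least degree with $h(\Delta)=m$.

\end{document}
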